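# Rank-One Updates as Row Erasures: A Short Proof of the Eirola–Nevanlinna Theorem

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The method of Eirola and Nevanlinna solves $Ax=b$, with $A$ nonsingular of order $n$, while correcting an approximate inverse $H$ by matrices of rank one. We show that, in a suitable orthonormal basis, each correction erases one nonzero row of $I-AH$. All five parts of their main theorem can be read off from this, including termination within $n$ steps when $H$ stays nonsingular. The same description gives their bounds for the case where the Hermitian part of the initial $AH$ is positive definite.

## 1. THE SCHEME

This note gives a simpler proof of Theorem 2.1 of Eirola and Nevanlinna [1]. Scalars are real or complex, and arithmetic is exact. We write $|\cdot|$ for the Euclidean length and for the corresponding matrix norm.

Let $A$ be a nonsingular $n\times n$ matrix, and let $b$, $x_0$, and an $n\times n$ matrix $H_0$ be given. With

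$$r_k=b-Ax_k,\qquad E_k=I-AH_k,$$

step $k=0,1,\dots$ of the method is as follows.

1. Compute $u_k=H_kE_kr_k$.
2. If $u_k\neq0$, make the *update*
$$H_{k+1}=H_k+u_kv_k^*,\qquad v_k=\frac{E_k^*Au_k}{|Au_k|^2}.$$
If $E_kr_k=0$, put $H_{k+1}=H_k$.
3. Put $x_{k+1}=x_k+H_{k+1}r_k$, and stop if $r_{k+1}=0$.

The remaining case, $u_k=0\neq E_kr_k$, is a *breakdown*. It can occur only when $H_k$ is singular.

By these definitions every step satisfies

$$r_{k+1}=E_{k+1}r_k, \tag{1.1}$$

and every update satisfies

$$E_{k+1}=(I-c_kc_k^*)E_k,\qquad c_k=\frac{Au_k}{|Au_k|}. \tag{1.2}$$

In particular, a step with $E_kr_k=0$ delivers the solution.

The closest earlier argument, and the simplest proof of the whole theorem known to us, is the original one. It already uses the fact that $c_k$ lies in the range of $E_k$, which is also our starting point. Relations of the method to GMRES and to Broyden's secant updates were studied by Vuik and van der Vorst [2] and by Yang [3], and we claim no novelty for the secant equation $E_{k+1}y_k=0$ used below. Nested subspaces are a familiar route to finite termination: see O'Leary [4] for Broyden's method and Ji [5] for other quasi-Newton updates. The drop in rank at each update is an instance of Wedderburn's rank reduction [6]. What we add is the description by rows and the derivation of all the assertions from it.

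## 2. THE MAIN THEOREM AND ITS CONSEQUENCES

In [1] it is assumed that $H_k$ is nonsingular and $E_kr_k\ne0$. These conditions imply $u_k\neq0$, which is all that we use.

**THEOREM 2.1** ([1, Theorem 2.1]). *Suppose that $u_0,\dots,u_{m-1}$ are nonzero, and let $0\le k<m$. Then:*

(a) *$E_{k+1}=(I-P_k)E_0$, where $P_k=\sum_{i=0}^kc_ic_i^*$, and $P_k$ projects orthogonally onto $\operatorname{span}\{Au_0,\dots,Au_k\}$.*

(b) *The Frobenius norms satisfy $|E_{k+1}|_F<|E_k|_F$.*

(c) *The singular values, in decreasing order, satisfy $\sigma_j(E_{k+1})\le\sigma_j(E_k)$ for all $j$.*

(d) *We have $m\le n$, and $H_n=A^{-1}$ if $m=n$. Any run without breakdown, in particular any run in which the matrices $H_i$ stay nonsingular, finds the solution within $n$ steps.*

(e) *$r_{k+1}=E_{k+1}E_kr_k$.*

*Proof.* Put $y_k=(I-E_k)r_k$. Since $AH_k=I-E_k$ commutes with $E_k$,

$$Au_k=E_ky_k. \tag{2.1}$$

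So $c_k$ lies in the range $V_k$ of $E_k$, and by (1.2) $V_{k+1}$ is the orthogonal complement of $c_k$ in $V_k$. All later $c_j$ lie in $V_{k+1}$, so $c_0,\dots,c_{m-1}$ are orthonormal.

Complete them to an orthonormal basis and use it as the coordinate system, numbering rows from $0$. This changes neither norms nor singular values, and (1.2) now says:

> *Update $k$ erases row $k$ of $E_k$, that is, replaces it by zeros, and leaves the other rows alone.*

By (2.1), $E_ky_k$ has exactly one nonzero entry, and that entry is in row $k$. In particular, the erased row was nonzero.

(a): $E_{k+1}$ is $E_0$ with rows $0,\dots,k$ erased.

(b): Erasing a nonzero row lowers the sum of the squared moduli of the entries.

(c): Erasing a row gives $|E_{k+1}x|\le|E_kx|$ for every $x$. As in the usual min–max argument, take a unit vector $x$ in the span of the first $j$ right singular vectors of $E_{k+1}$ and orthogonal to the first $j-1$ of $E_k$. Then $\sigma_j(E_{k+1})\le|E_{k+1}x|\le|E_kx|\le\sigma_j(E_k)$.

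(d): There are only $n$ rows. After $n$ updates $E_n=0$, so $H_n=A^{-1}$, and $r_n=0$ by (1.1). Otherwise, barring breakdown, the run stops sooner or one of its first $n$ steps has $E_ir_i=0$ and delivers the solution.

(e): Erasing row $k$ removes the only nonzero entry of $E_ky_k$, so $E_{k+1}y_k=0$. This says $E_{k+1}r_k=E_{k+1}E_kr_k$, and the left side is $r_{k+1}$. ∎

Each update lowers $\dim V_k$ by one, and so makes exactly one more singular value vanish. Thus, if $E_0$ has rank $q\geq1$, the number of updates is at most $q$, and a run without breakdown takes at most $q$ steps.

The same coordinates give the sufficient condition of [1] for the absence of breakdown.

**THEOREM 2.2** ([1, Theorem 2.3]). *Let $AH_0+(AH_0)^*$ be positive definite, and put*

$$\mu=\min_{|s|=1}\frac{|s^*AH_0s|}{(1+|AH_0s|^2)^{1/2}}>0.$$

*Then every $H_k$ produced by the method is nonsingular, and*

$$|(AH_k)^{-1}|\le\mu^{-1},\qquad |AH_k|\le(1+|AH_0|^2-\mu^2)^{1/2}.$$

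*Proof.* Only updates change $H_k$, so we may suppose that $H_k$ is the result of $k\geq0$ updates. In the coordinates above, $AH_k=I-E_k$ is $AH_0$ with its first $k$ rows replaced by those of $I$.

Let $|s|=1$ and $t=AH_0s$. Exchange the first $k$ entries of $s$ and $t$, turning $s$ into $s'$ and $t$ into $t'$. Then $t'=AH_ks$. The exchange preserves both $|s|^2+|t|^2$ and $\sum_i|s_i||t_i|$. The definition of $\mu$ and the Cauchy–Schwarz inequality therefore give

$$\mu\,(|s'|^2+|t'|^2)^{1/2}\le|s^*t|\le|s'|\,|t'|.$$

Dividing by the larger of $|s'|$ and $|t'|$ shows that both are at least $\mu$. Hence

$$\mu^2\le|AH_ks|^2=1+|t|^2-|s'|^2\le1+|AH_0|^2-\mu^2. \qquad ∎$$

Without positivity, the singularity test of [1, Proposition 2.1] follows from a determinant formula.

**PROPOSITION 2.1.** *If $u_0,\dots,u_k$ are nonzero, then*

$$\det H_{k+1}=\frac{c_k^*E_0r_k}{|Au_k|}\,\det H_k.$$

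*Proof.* We have $H_{k+1}=H_k(I+E_kr_kv_k^*)$ and $v_k^*=c_k^*E_k/|Au_k|$. By (2.1), $v_k^*y_k=1$. Thus

$$\det(I+E_kr_kv_k^*)=1+v_k^*E_kr_k=v_k^*(y_k+E_kr_k)=v_k^*r_k.$$

Finally $c_k^*E_k=c_k^*E_0$, because row $k$ is untouched before update $k$. ∎

## 3. ON THE SIMPLIFICATION

The original proof of Theorem 2.1 is already short, but it argues separately for each part:

- (a) by an induction on the projections $P_k$;
- (b) by a trace identity and a lower estimate of $|E_k^*c_k|$ with a test vector;
- (c) by a reference to the literature;
- (d) by a count of ranks;
- (e) by a further matrix calculation.

Here the one identity (2.1) shows that a nonzero row is erased, and the five parts are elementary consequences of that. No result of [1] is used, and the only outside tool is the singular value decomposition in (c).

The estimate obtained inside the original proof of (b) is not lost. The erased row maps $y_k$ to $|Au_k|$, so its length is at least $|Au_k|/|y_k|$.

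For Theorem 2.2, the Cauchy–Schwarz step also occurs in [1], within a lemma that goes on to solve a quadratic inequality. That lemma and the subsequent estimates of its roots are not needed here.

Finally, the conclusion $H_n=A^{-1}$ requires $n$ *updates*, and the remark about $n$ sweeps in the abstract of [1] should be read in this way. For example, take

$$A=I,\qquad H_0=\begin{pmatrix}1&1\\-1&1\end{pmatrix},\qquad r_0=\begin{pmatrix}1\\-1\end{pmatrix}.$$

Then

$$c_0=\begin{pmatrix}1\\0\end{pmatrix},\qquad E_1=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad r_1=\begin{pmatrix}0\\1\end{pmatrix}.$$

A second step is needed, but it makes no update because $E_1r_1=0$. The run ends with $r_2=0$ and $H_2\neq A^{-1}$.
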